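# Approximate Message Passing from Arbitrary Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution describes approximate message passing (AMP) when the starting point is independent of the data matrix or has a special form. We show that AMP for Gaussian linear models forgets even a starting point chosen with full knowledge of the matrix. We require one gain condition on the denoiser, which need not be separable, and an Onsager coefficient evaluated at the observed residual norm. For the projection onto a convex set, the gain condition holds once the number $m$ of observations exceeds the statistical dimension $m_0$ of the tangent cone by any fixed factor. A noiseless signal is then recovered exactly, from every starting point, at any linear rate above $\sqrt{m_0/m}$. Neither the threshold nor the rate can be improved. The main tool is an inequality of Gordon type for systems of equations in a symmetric Gaussian matrix.

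## I. Introduction

Approximate message passing [1] is a standard method of high-dimensional learning, valued for its speed and for the exact description of its iterates by state evolution. That description [2], [3], [4] assumes a starting point independent of the data matrix, or a specific dependent one such as a spectral estimate [5]. Its finite-sample versions [6], [7] limit the number of steps. Convergence in a fixed dimension has been obtained near a fixed point or from a spectral start [8], and with damping for quadratic problems [9]. These results do not say whether AMP can cycle or diverge from other starting points, for instance from a warm start computed on the same data. Projected gradient descent does have global guarantees [10], but at a slower rate than state evolution predicts for AMP.

In this paper, we prove a global result for Gaussian linear models with proportional dimensions. Under a gain condition, all runs starting in a bounded set approach one another and the state evolution prediction, and stay close forever (Proposition 3). For projections onto convex sets, we remove the bound on the starting point and obtain exact recovery at the state evolution rate, down to the phase transition of [11] (Proposition 4). To our knowledge, these are the first guarantees of this kind for undamped nonlinear AMP. We close by showing that the conditions are sharp, and that precomputed Onsager coefficients can cause divergence.

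The usual proof of state evolution conditions on the past iterates, which is of no use when the start is an arbitrary function of the matrix. We instead regard a whole trajectory as one system of random linear equations and exclude all atypical solutions at once. Since the system involves a matrix together with its transpose, Gordon's inequality [12] does not apply. Proposition 1 supplies a replacement.

## II. Preliminaries

### A. Gaussian matrices

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. We use Gaussian concentration, the Gaussian Poincaré inequality and Gaussian integration by parts without further reference.

We also use the Gaussian interpolation formula. Let $v_u$ be a centered Gaussian vector with covariance $C_0+u(C_+-C_-)$, and let $F$ be smooth with derivatives of polynomial growth. Then
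$$
\frac{d}{du}\mathbb E F(v_u)=\tfrac12\mathbb E\big(D^2F(v_u)[\dot v_+,\dot v_+]-D^2F(v_u)[\dot v_-,\dot v_-]\big), \tag{1}
$$
where $\dot v_\pm\sim\mathcal N(0,C_\pm)$ are independent of $v_u$.

For $N\ge m$, we denote by $W$ a symmetric $N\times N$ matrix with independent centered Gaussian entries on and above the diagonal. Their variance is $2/m$ on the diagonal and $1/m$ elsewhere. Thus
$$
\operatorname{Var}\langle W,J\rangle=\frac{|J|^2+\operatorname{tr}J^2}{m},\qquad \mathbb EW^2=\frac{N+1}{m}I. \tag{2}
$$
Moreover, $\|W\|\le3\sqrt{N/m}$ outside an event of probability exponentially small in $m$.

Let $\Sigma\succeq0$ be a $2k\times2k$ matrix with $k\times k$ blocks $\Sigma_{ij}$. A *Gaussian pair with parameter $\Sigma$* is a matrix $[Z,\Xi]\in\mathbb R^{N\times2k}$ with independent rows of law $\mathcal N(0,\Sigma/m)$.

### B. Convex analysis

A map $g$ is *firmly nonexpansive* if $|g(x)-g(y)|^2\le\langle x-y,g(x)-g(y)\rangle$ for all $x,y$. Equivalently, $2g-I$ is $1$-Lipschitz. Proximal operators have this property, and in particular so does the projection $P_{\mathcal D}$ onto a closed convex set $\mathcal D$ [17].

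The *tangent cone* $\mathcal C$ of $\mathcal D\subset\mathbb R^n$ at $x^*\in\mathcal D$ is the closed cone generated by $\mathcal D-x^*$. Its *statistical dimension* [11] is
$$
m_0:=\mathbb E|P_{\mathcal C}\xi|^2,\qquad \xi\sim\mathcal N(0,I_n).
$$

### C. Overlaps

The next lemma is a finite form of Panchenko's observation [14] that the Ghirlanda–Guerra identities [13] force overlap matrices to be symmetric. We include a proof along his lines.

**Lemma 1.** *Given $k\in\mathbb N$ and $R,\chi>0$, there are $\ell\in\mathbb N$, $\iota>0$ and finitely many positive semidefinite kernels $K_j(S,S')$, each a polynomial in the entries of $S^\top S'$, with the following property for every $N$. Let $S^1,S^2,\dots$ be exchangeable random $N\times k$ matrices of norm at most $R$, and put $K_j^{ab}:=K_j(S^a,S^b)$. Suppose that*
$$
\Big|\mathbf E\Big[\Phi\cdot\Big(lK_j^{1,l+1}-\sum_{a=2}^lK_j^{1a}\Big)\Big]-\mathbf E\Phi\;\mathbf EK_j^{12}\Big|\le\iota \tag{3}
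$$
*for all $j$, all $2\le l<\ell$ and all $[0,1]$-valued functions $\Phi$ of $S^1,\dots,S^l$. Then $\mathbf E|S^{1\top}S^2-S^{2\top}S^1|^2\le3\chi$.*

*Proof.* Put $\omega^{ab}:=|S^{a\top}S^b-S^{b\top}S^a|^2\in[0,4R^4]$. We first find $\ell\ge3$ such that any $\ell$ matrices of norm at most $R$ contain a pair with $\omega^{ab}<\chi$.

By Ramsey's theorem, a long enough list contains $2q$ matrices whose overlaps $S^{a\top}S^b$, $a<b$, all lie within $\delta$ of one of these overlaps, say $J$. Let $P$ and $P'$ be the averages of the first and the last $q$ matrices. Then $|P^\top P'-J|\le\delta$, and expanding the square gives $|P-P'|^2\le4\sqrt k\,\delta+4R^2/q$. For small $\delta$ and large $q$, the overlap $J$ is therefore as close as we wish to the symmetric matrix $P^\top P$.

Fix $2\chi=\chi_2>\dots>\chi_\ell=\chi$. Let $\mathcal A_l$ be the event that $\omega^{ab}\ge\chi_l$ for all $a<b\le l$, and let $\pi_l$ be its probability. Then $\pi_\ell=0$. Choose continuous $[0,1]$-valued functions $\psi_l$ equal to $1$ on $[0,\chi_{l+1}]$ and to $0$ on $[\chi_l,\infty)$. We have
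$$
1_{\mathcal A_{l+1}}\ge1_{\mathcal A_l}\Big(1-\sum_{a\le l}\psi_l(\omega^{a,l+1})\Big),\qquad \mathbf E\psi_l(\omega^{12})\le1-\pi_2 .
$$

Approximate $\psi_l$ within $\iota$ on $[0,4R^4]$ by a polynomial. Composing it with $\omega$ gives a symmetric polynomial kernel. Such a kernel is a linear combination of terms $\langle\alpha(S),\alpha'(S')\rangle+\langle\alpha'(S),\alpha(S')\rangle$, where $\alpha,\alpha'$ are tensor products of columns. By polarization, it is a difference of two positive semidefinite polynomial kernels. We take all of these as the $K_j$.

Then (3) holds for $\psi_l(\omega)$ with error $2\ell\iota$. Taking $\Phi=1_{\mathcal A_l}$ and using exchangeability gives $\pi_{l+1}\ge\pi_l\pi_2-2\ell\iota$. Hence $\pi_2^{\ell-1}\le2\ell^2\iota$. For small $\iota$ we obtain $4R^4\pi_2\le\chi$, and so $\mathbf E\omega^{12}\le3\chi$. ∎

## III. Setting

**Assumption 1.** We observe $y=Ax^*+w$, where $x^*\in\mathbb R^n$ and $w\in\mathbb R^m$ are deterministic and $A$ has independent $\mathcal N(0,1/m)$ entries. For a fixed $\nu\ge1$, we have $1/\nu\le n/m\le\nu$.

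Let $f\colon\mathbb R^n\to\mathbb R^n$ be a deterministic Lipschitz map, called the *denoiser*, and put $g(h):=f(x^*+h)-x^*$. With $\zeta\sim\mathcal N(0,I_n/m)$, the Onsager coefficient and the error of state evolution at noise level $s$ are
$$
b(s):=\frac1m\mathbb E\,(\operatorname{div}g)(s\zeta)=\frac1s\mathbb E\langle\zeta,g(s\zeta)\rangle,\qquad \mathcal E(s):=\big(\mathbb E|g(s\zeta)|^2\big)^{1/2}.
$$
We set $b(0):=0$ and $G(r):=b(|r|)\,r$.

**Definition 1.** A *$c$-run* of AMP is a sequence $(x_t,r_t)_{t\ge0}$ such that
$$
x_{t+1}=f(x_t+A^\top r_t),\qquad r_{t+1}=y-Ax_{t+1}+b_tr_t, \tag{4}
$$
where $|b_t-b(|r_t|)|\le c$ whenever $r_t\neq0$. The starting point and the numbers $b_t$ may depend on $A$ in any way.

In terms of the error $e_t:=x_t-x^*$, iteration (4) reads
$$
h_t:=e_t+A^\top r_t,\qquad e_{t+1}=g(h_t),\qquad r_{t+1}=w-Ae_{t+1}+b_tr_t .
$$

**Remark 1.** The usual deterministic Onsager coefficients are the values of $b$ at the predicted noise levels. In (4) the same function is evaluated at the observed level. It depends on $x^*$ only through the orbit of $x^*$ under the orthogonal symmetries of $f$. For example, if $f$ commutes with permutations, it is enough to know the empirical distribution of the entries of $x^*$.

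**Assumption 2.** For a fixed $\rho\in(0,1)$, one of the following holds.

- (L) The denoiser is $\rho\sqrt{m/n}$-Lipschitz.
- (F) The denoiser is firmly nonexpansive, and $s\mapsto sb(s)$ is $\rho^2$-Lipschitz.

In both cases $g$ is $\sqrt\nu$-Lipschitz, and $s\mapsto sb(s)$ is $\nu$-Lipschitz and vanishes at $0$. The map $G$ has the same Lipschitz constant as $sb(s)$. Indeed, for vectors $r,r'$ of lengths $s,s'$ at angle $\varphi$,
$$
|G(r)-G(r')|^2=(sb(s)-s'b(s'))^2+2ss'b(s)b(s')(1-\cos\varphi).
$$

**Lemma 2.** *If $\mathcal D$ is closed and convex, $x^*\in\mathcal D$ and $m_0\le\rho^2m$, then $f=P_{\mathcal D}$ satisfies (F).*

*Proof.* Put $\mathcal D_0:=\mathcal D-x^*$ and $p_s:=P_{\mathcal D_0/s}\zeta$, so that $b(s)=\mathbb E\langle\zeta,p_s\rangle$. Since $0\in\mathcal D_0$ and $p_s\in\mathcal C$, we have $|p_s|^2\le\langle\zeta,p_s\rangle\le|P_{\mathcal C}\zeta||p_s|$. Hence $0\le b(s)\le m_0/m$.

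Let $s<s'$. Adding the variational inequalities of the two projections gives $\langle p_{s'}-p_s,\,s'p_{s'}-sp_s\rangle\le0$, which forces $|p_{s'}|\le|p_s|$ (cf. [18]). Also $|\zeta-p_s|\le|\zeta-p_{s'}|$, because $\mathcal D_0/s'\subset\mathcal D_0/s$. Together these give $\langle\zeta,p_{s'}\rangle\le\langle\zeta,p_s\rangle$, so $b$ is nonincreasing. Finally, $sb(s)$ is nondecreasing because $g$ is monotone. Therefore $0\le s'b(s')-sb(s)\le\rho^2(s'-s)$. ∎

Assumption 2 enters the proofs through the following estimates. The second one covers perturbations that depend on the Gaussian variables.

**Lemma 3.** *Let $p,a\in\mathbb R^2$, and let the rows of $[z,\xi]\in\mathbb R^{n\times2}$ be independent centered Gaussian vectors with covariance $[p,a]^\top[p,a]/m$. Then the following hold.*

1. *$\mathbb E|g(z)-g(\xi)|^2\le\rho^2|p-a|^2$.*
2. *For each $\lambda>0$ there is a random variable $\Theta$ such that*
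$$
\langle\xi,g(z+u)\rangle\le\Theta+\frac{|u|^2}{2\lambda}\quad\text{for all }u\in\mathbb R^n,\qquad \mathbb E\Theta\le b(|p|)\langle p,a\rangle+\frac{\lambda\rho^2|a|^2}{2}.
$$

*Proof.* Integration by parts gives $\mathbb E\langle\xi,g(z)\rangle=\langle a,G(p)\rangle$. In case (L), part 1 is immediate, and we take $\Theta:=\langle\xi,g(z)\rangle+\lambda\rho^2m|\xi|^2/(2n)$.

In case (F), part 1 follows from $\mathbb E|g(z)-g(\xi)|^2\le\langle p-a,G(p)-G(a)\rangle$. For part 2, put $d:=u-\lambda\xi/2$. Since $2g-I$ is $1$-Lipschitz,
$$
\langle\xi,g(z+u)-g(z+\lambda\xi/2)\rangle\le\frac{\langle\xi,d\rangle+|\xi||d|}{2}\le\frac{\langle\xi,d\rangle}{2}+\frac{|d|^2}{2\lambda}+\frac{\lambda|\xi|^2}{8}=\frac{|u|^2}{2\lambda}. \tag{5}
$$
Take $\Theta:=\langle\xi,g(z+\lambda\xi/2)\rangle$. Its mean is $\langle a,G(p+\lambda a/2)\rangle$, and $G$ is $\rho^2$-Lipschitz. ∎

By part 1, $\mathcal E$ is $\rho$-Lipschitz. The state evolution map $s\mapsto(|w|^2+\mathcal E(s)^2)^{1/2}$ is therefore a $\rho$-contraction. Its unique fixed point $s_*$ satisfies
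$$
\mathcal E(s_*)\le s_*\le\frac{|w|+|g(0)|}{1-\rho}. \tag{6}
$$

## IV. Results

The first proposition gives a condition under which the equation $WX-X\Omega=H$ has no solution in a prescribed set. The set need not be convex. The matrix $\Omega$ will carry the Onsager coefficients.

**Proposition 1.** *Given $k\in\mathbb N$, $R,\nu\ge1$ and $\varepsilon\in(0,1]$, there is $c>0$ such that the following holds for $1/c\le m\le N\le\nu m$. Let $\Omega\in\mathbb R^{k\times k}$ satisfy $|\Omega|\le R$, and let $\Gamma\succeq0$ be a $2k\times2k$ matrix. Let $\mathcal S$ be a nonempty set of matrices $S=[X,H]\in\mathbb R^{N\times2k}$ with $|S|\le R$ and $|S^\top S-\Gamma|\le c$. Put*
$$
\Pi(\Sigma):=\langle\Sigma_{12},\Omega\rangle+\tfrac12\operatorname{tr}\Sigma_{22}.
$$
*Suppose that every Gaussian pair with $\Sigma_{11}=\Gamma_{11}$ satisfies*
$$
\mathbb E\sup_{\mathcal S}\Big(\langle\Xi,X\rangle-\tfrac12|H-Z|^2\Big)\le\Pi(\Sigma)-\varepsilon. \tag{7}
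$$
*Then, with probability at least $1-e^{-cm}$, we have $|WX-X\Omega-H|>c$ throughout $\mathcal S$.*

The left side of (7) and $|\langle\Sigma_{12},\Omega\rangle|$ are bounded above by a constant times $(\operatorname{tr}\Sigma_{22})^{1/2}$. Thus (7) only needs to be checked for $\operatorname{tr}\Sigma_{22}$ below a constant depending on $k,R,\nu$.

*Proof.* **Step 1: a finite set.** Choose $\tau\in(0,1]$ so small that dividing $|H-Z|^2$ by $1+\tau$ changes the left side of (7) by at most $\varepsilon/4$. Take a $\delta$-net of $\mathcal S$. Write each of its members as $O(S^\top S)^{1/2}$ with $O^\top O=I$, and replace it by $O\Gamma^{1/2}$.

For small $c$, the resulting set $\mathcal T$ is within Hausdorff distance $2\delta$ of $\mathcal S$, and all its members have Gram matrix $\Gamma$. It has at most $e^{dm}$ elements, with $d=d(k,R,\nu,\delta)\ge1$. For small $\delta$,
$$
\mathbb E\max_{\mathcal T}\Big(\langle\Xi,X\rangle-\frac{|H-Z|^2}{2(1+\tau)}\Big)\le\Pi(\Sigma)-\frac\varepsilon2 \tag{8}
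$$
whenever $\Sigma_{11}=\Gamma_{11}$. We will show that, for large $m$,
$$
\mathbb E\min_{\mathcal T}|WX-X\Omega-H|^2\ge\tau\varepsilon/2. \tag{9}
$$
By Gaussian concentration, the minimum of the norms then exceeds $\sqrt{\tau\varepsilon}/2$ outside an event of exponentially small probability. Returning to $\mathcal S$ costs at most $2\delta(\|W\|+R+1)$. Since $\delta$ is chosen after $\tau$, this proves the proposition.

All asymptotic estimates below refer to $m\to\infty$ and are uniform in $N,\mathcal S,\Gamma,\Omega$.

**Step 2: an interpolation.** Put $\eta:=\varepsilon/20$ and $\beta:=d/\eta$. Let $\theta\in[0,1]$, and let $[Z,\Xi]$ be a Gaussian pair independent of $W$ with $\Sigma_{11}=(1-\theta)\Gamma_{11}$. For $S\in\mathcal T$, define
$$
Y:=\sqrt\theta\,WX+Z-\theta X\Omega-H,\qquad \alpha:=\frac1{1+\tau-\theta},\qquad \Lambda:=-\alpha Y.
$$

We use two kinds of perturbations $V_j(S)$.

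- The first kind consists of the entries of $Y^\top Y$, $X^\top Y$ and $X^\top Z$.
- The second kind consists of centered Gaussian processes on $\mathcal T$, independent of one another and of everything else, with covariances $K_j/m$. The kernels come from Lemma 1 with $2k$ columns, radius $R+1$, and a number $\chi\le1$ fixed in Step 4.

Every $\max_{\mathcal T}|V_j|$ has moments of all orders bounded uniformly in $m,\theta,\Sigma$. For the second kind, this follows from $|\mathcal T|\le e^{dm}$. Set $p_j^0:=0$ for the first kind. For the second kind, choose constants $p_j^0>0$ so small that $\sum_jp_j^0\,\mathbb E\max_{\mathcal T}|V_j|\le\eta$. Define
$$
U(S):=\langle\Xi,X\rangle-\frac\alpha2|Y|^2+\sum_jp_jV_j(S),\qquad F:=\frac1{\beta m}\log\sum_{S\in\mathcal T}e^{\beta mU(S)},
$$
$$
\Psi(\theta,\Sigma,p):=\mathbb EF-\Pi(\Sigma)-m^{1/4}|p-p^0|^2-\eta\theta .
$$
We have $\Psi(1,0,p^0)\ge-O(1)$ and
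$$
\Psi\le O\big(1+(\operatorname{tr}\Sigma_{22})^{1/2}+|p-p^0|\big)-\tfrac12\operatorname{tr}\Sigma_{22}-m^{1/4}|p-p^0|^2 .
$$
Hence $\Psi$ attains its maximum, at a point with $|\Sigma|=O(1)$. From now on we work at this point.

Let $\mathcal G$ denote averaging over independent samples $S^1,S^2,\dots$ from $\mathcal T$ with weights proportional to $e^{\beta mU}$, and put $\mathbf E:=\mathbb E\mathcal G$.

**Step 3: concentration at the maximum.** Stationarity in $p_j$ gives $\bar V_j:=\mathbf EV_j=2m^{1/4}(p_j-p_j^0)$. Thus $|p-p^0|=O(m^{-1/4})$.

For $0<h\le1$, let $F_\pm$ be $F$ with $p_j$ replaced by $p_j\pm h$, and put
$$
B_\pm:=F_\pm-F\mp h\bar V_j=\frac1{\beta m}\log\mathcal G\,e^{\pm\beta mh(V_j-\bar V_j)}.
$$
Maximality gives $\mathbb EB_\pm\le m^{1/4}h^2$. Write the disorder as a linear image of standard Gaussian variables. In these variables the gradients of $F$ and $F_\pm$ have mean square $O(1/m)$, so $\operatorname{Var}B_\pm=O(1/m)$. Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$ now give
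$$
h\,\mathbf E|V_j-\bar V_j|\le\frac{\log2}{\beta m}+\mathbb E\max_\pm B_\pm\le m^{1/4}h^2+O(m^{-1/2}).
$$
Taking $h=m^{-3/8}$ and using the moment bounds, we obtain
$$
\mathbf E|V_j-\bar V_j|^q\to0\qquad\text{for every }q\ge1. \tag{10}
$$

For a perturbation of the second kind and a function $\Phi$ of $l$ samples, integration by parts gives
$$
\mathbf E[\Phi V_j(S^1)]=\beta p_j\,\mathbf E\Big[\Phi\cdot\Big(\sum_{a=1}^lK_j^{1a}-lK_j^{1,l+1}\Big)\Big].
$$
Here $K_j^{11}$ is constant, and in particular $\bar V_j=\beta p_j(K_j^{11}-\mathbf EK_j^{12})$. Since $p_j\to p_j^0>0$, (10) implies (3) for large $m$. By Lemma 1,
$$
\mathbf E|S^{1\top}S^2-S^{2\top}S^1|^2\le3\chi. \tag{11}
$$

**Step 4: the maximum has $\theta=0$.** Suppose that $\theta>0$, and put $Q:=\mathbf E\,[X,\Lambda]^\top[X,\Lambda]$. Since $Q\succeq0$ and $Q_{11}=\Gamma_{11}$, the point $(\theta-u,\Sigma+uQ,p)$ is admissible for small $u\ge0$. We compute the derivative of $\Psi$ along this path at $u=0$.

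Because $d\alpha/d\theta=\alpha^2$, the change of $\alpha$ and of the term $\theta X\Omega$ contributes
$$
\mathbf E\big(\tfrac12|\Lambda|^2+\langle\Lambda,X\Omega\rangle\big)+o(1)=\Pi(Q)+o(1).
$$
This cancels the change of $-\Pi$. The term $-\eta\theta$ contributes $\eta$.

It remains to apply (1) to the Gaussian vector $(\sqrt\theta W,Z,\Xi)$. The direction $\dot v_+$ is a Gaussian pair $[\dot Z,\dot\Xi]$ with parameter $Q$, and $\dot v_-$ is a copy $\dot W$ of $W$. In any direction $v$,
$$
D^2F[v,v]=\mathcal G\,D^2U[v,v]+\frac{\beta m}2\,\mathcal G\big(DU(S^1)[v]-DU(S^2)[v]\big)^2. \tag{12}
$$
The quadratic part of $U$ is a bounded linear combination of the entries of $Y^\top Y$. By (2), the means of $\dot Z^\top\dot Z$ and $X^\top\dot W^2X$ differ by $\Gamma_{11}/m$. So the first term of (12) contributes $O(1/m)$ to (1).

For the second term, we may omit the perturbations of the first kind at a cost of $o(1)$. Indeed, their coefficients tend to zero, and all the directional derivatives have variance $O(1/m)$. The two derivatives of $U$ are then $\langle\Lambda,\dot Z\rangle+\langle X,\dot\Xi\rangle$ and $\langle\Lambda,\dot WX\rangle$.

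Write a bar for the average over the two samples and $\Delta$ for their difference. Put $P:=[\bar X,\bar\Lambda]$ and $D:=[\Delta\Lambda,\Delta X]$. As $\dot W$ is symmetric, the two differences in (12) are $\langle D,[\dot Z,\dot\Xi]\rangle$ and $\langle D,\dot WP\rangle$. By (2), the derivative of $\Psi$ equals
$$
\eta+\frac\beta4\,\mathbf E\Big(\langle Q-P^\top P,D^\top D\rangle-\operatorname{tr}\big((P^\top D)^2\big)\Big)+o(1). \tag{13}
$$
In the positive semidefinite order, $P^\top P$ is at most the average of $[X,\Lambda]^\top[X,\Lambda]$ over the two samples. By (10), the first term in the parentheses therefore has mean at least $-o(1)$.

To bound the second term, put
$$
J_1:=\bar X^\top\Delta Y,\qquad J_2:=\bar Y^\top\Delta X,\qquad \omega:=|\bar S^\top\Delta S|+|Z^\top\Delta X|+|\Delta(X^\top Y)|.
$$
Since $2\bar S^\top\Delta S=S^{2\top}S^1-S^{1\top}S^2$, (10) and (11) give $\mathbf E\omega^2\le\chi+o(1)$.

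The terms containing $W$ in $J_1$ and $J_2$ coincide, by the symmetry of $W$. Hence $|J_1-J_2|\le(2R+2)\omega$. Also $J_1+J_2^\top=\Delta(X^\top Y)$. It follows that the symmetric parts of $J_1$ and $J_2$ have norm at most $(R+2)\omega$. For any square matrix $J$, $\operatorname{tr}J^2$ is at most the squared norm of its symmetric part. Consequently,
$$
\begin{aligned}
\operatorname{tr}\big((P^\top D)^2\big)&=\alpha^2\big(\operatorname{tr}J_1^2+\operatorname{tr}J_2^2+2\operatorname{tr}(\bar X^\top\Delta X\,\bar Y^\top\Delta Y)\big)\\
&\le2\tau^{-2}\big((R+2)^2\omega^2+\omega|\bar Y||\Delta Y|\big).
\end{aligned}
$$
The mean of the last expression is at most $L\sqrt\chi+o(1)$, where $L$ depends only on $k,R,\nu,\tau$. We fix $\chi$ so that $\beta L\sqrt\chi\le\eta$. Then (13) is positive for large $m$, which contradicts maximality.

**Step 5: the endpoints.** We have $\max U\le F\le\max U+\eta$. Since the maximum of $\Psi$ has $\theta=0$, inequality (8) gives
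$$
-\frac1{2\tau}\mathbb E\min_{\mathcal T}|WX-X\Omega-H|^2-2\eta\le\Psi(1,0,p^0)\le\max\Psi\le-\frac\varepsilon2+2\eta+o(1).
$$
This implies (9). ∎

**Remark 2.** Obtaining concentration at a maximum of a penalized free energy is an idea of Mourrat [15]. Symmetry of overlaps was used in [16] to extend Gordon's inequality to matrix variables. The additional difficulty here is the term $\operatorname{tr}J^2$ in (2), which is absent for matrices with independent entries. It is handled by the correlation between $Z$ and $\Xi$ and by the near antisymmetry of $J_1$ and $J_2$.

We next treat finitely many steps of AMP. It will be useful to allow some freedom in the denoiser. Call $\mathcal B$ a *$c$-bundle* if either $\mathcal B=\{g\}$, or (F) holds and $\mathcal B$ is a deterministic set of firmly nonexpansive maps with
$$
\mathbb E\sup_{\tilde g\in\mathcal B}|\tilde g(s\zeta)-g(s\zeta)|^2\le c^2\qquad\text{for }0\le s\le1/c. \tag{14}
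$$
A *perturbed run* is a sequence such that, for some $\tilde g\in\mathcal B$,
$$
h_t=e_t+A^\top r_t,\qquad e_{t+1}=\tilde g(h_t),\qquad |r_{t+1}-w+Ae_{t+1}-G(r_t)|\le c .
$$
Fix a $1$-Lipschitz test function $\phi\colon\mathbb R^n\to\mathbb R$. For two runs, the second marked by primes, put
$$
d_t:=|e_t-e_t'|+|r_t-r_t'|+\big||e_t|-\mathcal E(s_*)\big|+\big||r_t|-s_*\big|+|\phi(h_t)-\mathbb E\phi(s_*\zeta)| .
$$
The point of the next proposition is that $K$ does not depend on the horizon.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\gamma\in(\rho,1)$, $R\ge1$ and $T\in\mathbb N$. There are $K=K(\nu,\rho,\gamma,R)$ and $c=c(\nu,\rho,\gamma,R,T)>0$ with the following property. Suppose that $m\ge1/c$, that $|w|,|g(0)|\le R$, and that $\mathcal B$ is a $c$-bundle. Then, with probability at least $1-e^{-cm}$, any two perturbed runs on $0\le t\le T$ with $|e_0|,|r_0|,|e_0'|,|r_0'|\le R$ satisfy $d_t\le K\gamma^t$ for all $t\le T$.*

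*Proof.* We find $K_1\geq 1$, independent of $T$, such that each of the quantities
$$
\begin{gathered}
\big||e_{t+1}|-\mathcal E(|r_t|)\big|,\qquad |e_{t+1}-e_{t+1}'|-\rho|r_t-r_t'|\qquad(t<T),\\
\big||r_t|-(|w|^2+|e_t|^2)^{1/2}\big|,\quad |r_t-r_t'|-|e_t-e_t'|,\quad \big|\phi(h_t)-\mathbb E_\zeta\phi(|r_t|\zeta)\big|\qquad(t\le T)
\end{gathered} \tag{15}
$$
is at most $K_1\gamma^t$. Both $\big||r_t|-s_*\big|$ and $|r_t-r_t'|$ then obey the recursion $a_{t+1}\le\rho a_t+2K_1\gamma^t$, which gives $a_t\le(a_0+2K_1/(\gamma-\rho))\gamma^t$. The bound on $d_t$ follows from this, (6) and (15).

**Step 1: the system of equations.** Regard $A$ as the lower left block of $W$, with $N=n+m$. Encode a pair of runs as $[X,H]$, with $k=4(T+1)$. Each run supplies the columns below, with time indices up to $T$. Here $\mu_t:=\gamma^{-2t}$ and $\vartheta:=\rho/\gamma$, and the numbers $s_t$ are specified after the table.

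| column of $X$ | column of $X\Omega$ | column of $H$ | weight |
|---|---|---|---|
| $(e_0,0)$ | $0$ | $(*,*)$ | $1$ |
| $(0,r_t)$ | $-(e_t,0)$ | $(h_t,*)$ | $\vartheta\mu_t$ |
| $(e_{t+1},0)$ | $b(s_t)\,(0,r_t)$ | $(*,\,w-r_{t+1})$ | $\mu_{t+1}$ |

For actual runs, the stars are the corresponding blocks of $WX$. On the event $\|W\|\le3\sqrt{1+\nu}$, all such encodings have norm at most a constant $R_T$.

Consider the deterministic set of all $[X,H]$ of this shape, with arbitrary starred blocks and norm at most $R_T$, such that

- the bounds on the starting points hold;
- each run satisfies $e_{t+1}=\tilde g(h_t)$ for some $\tilde g\in\mathcal B$;
- some quantity in (15) exceeds $K_1\gamma^t$.

Partition this set into a bounded number of cells according to the Gram matrix of $[X,H]$. Fix a nonempty cell $\mathcal S$ and one member of it. Let $\Gamma$ be the Gram matrix of this member, and let $s_t$ be its value of $|r_t|$.

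We have $|G(r)-b(s_t)r|\le2\nu\big||r|-s_t\big|$. So if the cells are fine and $c$ is small, a pair of perturbed runs encoded in $\mathcal S$ makes $|WX-X\Omega-H|$ as small as we wish. It suffices to exclude this by Proposition 1.

Let $M$ be the diagonal matrix of the square roots of the weights. We apply Proposition 1 to $XM$, $HM$ and $M^{-1}\Omega M$, with $\varepsilon=1$. Condition (7) becomes
$$
\mathbb E\sup_{\mathcal S}\Big(\langle\Xi,X\rangle-\tfrac12|(H-Z)M|^2\Big)\le\Pi_M-1,\qquad \Pi_M:=\langle\Sigma_{12},\Omega\rangle+\tfrac12\operatorname{tr}(M^{-2}\Sigma_{22}). \tag{16}
$$
It must be checked for $\Sigma_{11}=\Gamma_{11}$ and for $\Sigma_{22}$ in a bounded set that does not depend on $c$.

**Step 2: the linear term.** Let $\zeta_t\in\mathbb R^n$ be the upper block of the column of $Z$ indexed by $r_t$. Let $z_t\in\mathbb R^m$ be the lower block of the column indexed by $e_t$. Put
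$$
u_t:=h_t-\zeta_t,\qquad v_t:=w-r_t-z_t,\qquad D_t^2:=|u_t|^2+|v_t|^2+|u_t'|^2+|v_t'|^2 .
$$
In each line below, $\xi$ is the relevant block of the corresponding column of $\Xi$:
$$
\begin{aligned}
\langle\xi,e_0\rangle&\le\Big[\frac{|\xi|^2}{2\nu}\Big]+\frac{\nu R^2}2,\\
\langle\xi,r_t\rangle&\le\Big[\langle\xi,w-z_t\rangle+\frac{|\xi|^2}{2\vartheta\mu_t}\Big]+\frac{\vartheta\mu_t}2|v_t|^2,\\
\langle\xi,e_{t+1}\rangle&\le[\Theta_t]+\frac{\vartheta^2\mu_t}2|u_t|^2 .
\end{aligned}
$$
The last line is Lemma 3 with $\lambda=1/(\vartheta^2\mu_t)$, for which $\lambda\rho^2=1/\mu_{t+1}$. For a nontrivial bundle, we apply (5) to $\tilde g$ and include in $\Theta_t$ the term $|\xi|\sup_{\tilde g}|(\tilde g-g)(\zeta_t+\lambda\xi/2)|$. By (14), these extra terms have total mean at most $1$ when $c$ is small.

The bracketed variables do not depend on the member of $\mathcal S$. Apart from the extra terms, the mean of each is at most the contribution of its column to $\Pi_M$.

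For each run, $|(H-Z)M|^2$ contains $\vartheta\mu_t|u_t|^2$ for $t\ge0$ and $\mu_t|v_t|^2$ for $t\ge1$. Also $\mathbb E\sup_{\mathcal S}|v_0|^2\le10R^2$. The left side of (16) is therefore at most
$$
\Pi_M+1+(\nu+10)R^2-\frac{\vartheta(1-\vartheta)}2\,\mathbb E\inf_{\mathcal S}\sum_{t=0}^T\mu_tD_t^2. \tag{17}
$$

**Step 3: the cost of violating (15).** The variables
$$
|g(\zeta_t)|,\qquad |g(\zeta_t)-g(\zeta_t')|,\qquad |w-z_t|,\qquad |z_t-z_t'|,\qquad \phi(\zeta_t)
$$
have variance $O(1/m)$. In terms of the fixed member of the cell, the root mean squares of the first four are $\mathcal E(|r_t|)$, at most $\rho|r_t-r_t'|$, $(|w|^2+|e_t|^2)^{1/2}$ and $|e_t-e_t'|$, respectively. The last variable has mean $\mathbb E\phi(|r_t|\zeta)$.

Take the cells fine, $c$ small and $m$ large. By these facts and (14), the following holds with probability at least $1/2$: throughout $\mathcal S$, each quantity in (15) is at most $2\sqrt\nu D_t+\gamma^T$. On this event, every member of $\mathcal S$ has an index $t$ with $\mu_tD_t^2\ge(K_1-1)^2/(4\nu)$.

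Thus (17) implies (16) as soon as
$$
\vartheta(1-\vartheta)(K_1-1)^2\ge16\nu\big(2+(\nu+10)R^2\big).
$$
This condition does not involve $T$. A union bound over the cells finishes the proof. ∎

Since Proposition 2 covers all starting points at once, it can be applied again to any later iterate on the same event. This yields a statement for all times.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\gamma\in(\rho,1)$, $R\ge1$ and $\varepsilon\in(0,1)$. There are $K=K(\nu,\rho,\gamma,R)$ and $c=c(\nu,\rho,\gamma,R,\varepsilon)>0$ with the following property. If $m\ge1/c$ and $|w|,|g(0)|\le R$, then with probability at least $1-e^{-cm}$, any two $c$-runs with $|e_0|,|r_0|,|e_0'|,|r_0'|\le R$ satisfy*
$$
d_t\le K\gamma^t+\varepsilon\qquad\text{for all }t\ge0 .
$$

*Proof.* Take $K$ from Proposition 2 with radius $R_1:=1+2R/(1-\rho)$. Choose $T_0\geq1$ with $K\gamma^{T_0}\le\varepsilon$, and use the horizon $2T_0$. When $\|A\|\le3\sqrt{1+\nu}$, the residuals are bounded over this horizon. Hence $c$-runs are perturbed runs once $c$ is small enough.

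By (6) and induction, $|e_t|,|r_t|,|e'_t|,|r'_t|\le R_1$ at all multiples of $T_0$. For $t\le T_0$, apply Proposition 2 from time $0$. For $(j+1)T_0\le t\le(j+2)T_0$, apply it from time $jT_0$. ∎

The model is invariant under a common rescaling of all vectors. Signals and noise with entries of order one are thus covered after division by $\sqrt m$. For projections, we can treat all scales simultaneously.

**Proposition 4.** *Let Assumption 1 hold, and let $0<\rho<\gamma<1$ and $\varepsilon\in(0,1)$. There are $K,c>0$, depending only on $\nu,\rho,\gamma,\varepsilon$, with the following property. Let $f=P_{\mathcal D}$ for a closed convex set $\mathcal D\ni x^*$, and suppose that $m\ge1/c$ and $m_0\le\rho^2m$. Then, with probability at least $1-e^{-cm}$, every $c$-run, from every $(x_0,r_0)\in\mathbb R^n\times\mathbb R^m$, satisfies for all $t\ge0$*
$$
|x_t-x^*|\le K\gamma^t\big(|x_0-x^*|+|r_0|+|w|\big)+\Big(\frac{\rho}{\sqrt{1-\rho^2}}+\varepsilon\Big)|w|. \tag{18}
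$$
*Moreover, for every minimizer $\hat x$ of $|y-Ax|$ over $\mathcal D$,*
$$
|x_t-\hat x|\le K\gamma^t\big(|x_0-x^*|+|r_0|+|w|\big)+\varepsilon|w|. \tag{19}
$$
*In particular, if $w=0$, every $c$-run converges linearly to $x^*$.*

*Proof.* Dividing a run by $\sigma>0$ gives a run with noise $w/\sigma$ and with $g$ replaced by $g_\sigma:=P_{(\mathcal D-x^*)/\sigma}$. By Lemma 2, every $g_\sigma$ satisfies (F).

We group the scales into a bounded number of bundles. Put
$$
q_\sigma(h):=|h|^2-|h-g_\sigma(h)|^2\in[0,|h|^2].
$$
The sets $(\mathcal D-x^*)/\sigma$ decrease with $\sigma$, so for $\sigma<\sigma'$,
$$
|g_\sigma(h)-g_{\sigma'}(h)|^2\le q_\sigma(h)-q_{\sigma'}(h). \tag{20}
$$
Given $c'>0$, take a finite $c'/(4\sqrt\nu)$-net of $[0,1/c']$. For each $s$ in the net, $\sigma\mapsto\mathbb Eq_\sigma(s\zeta)$ is monotone and bounded by $\nu s^2$. Split $\{\sigma>0:\sigma\ge|w|\}$ into intervals on which each of these functions oscillates by at most $c'^2/4$, and $|w|/\sigma$ oscillates by at most $c'$. The number of intervals needed is bounded in terms of $c'$ and $\nu$.

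By (20), monotone convergence and Lipschitz continuity in $s$, the maps belonging to one interval form a $c'$-bundle around any one of them. Their functions $G$ differ by at most $\sqrt\nu\,c'$ on the ball of radius $1/c'$.

Fix $\gamma_1\in(\rho,\gamma)$ and a horizon $2T_0$. For small $c'$ and $c$, and on the event $\|A\|\le3\sqrt{1+\nu}$, rescaled $c$-runs with $|e_0|,|r_0|\le1$ are perturbed runs for the bundle of their interval. Apply Proposition 2 to each interval, with $R=1$ and rate $\gamma_1$. Since $g_\sigma(0)=0$, we have $\mathcal E(s)\le\rho s$. So $s_*$ is at most $\kappa:=(1-\rho^2)^{-1/2}$ times the norm of the noise.

For two runs, let $\sigma_j$ be the largest of $|w|,|e_t|,|r_t|,|e_t'|,|r_t'|$ at $t=jT_0$. We obtain, on a single event and for all $j\geq0$ and $jT_0\le t\le(j+2)T_0$,
$$
\max\big\{|e_t|-\rho\kappa|w|,\ |r_t|-\kappa|w|,\ |e_t-e_t'|\big\}\le K_2\gamma_1^{t-jT_0}\sigma_j . \tag{21}
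$$
The same holds with the runs interchanged, and the case $\sigma_j=0$ is trivial. The oscillation of $|w|/\sigma$ is absorbed by taking $c'\le\gamma_1^{2T_0}$, so $K_2$ does not depend on $T_0$.

Choose $T_0$ with $K_2\gamma_1^{T_0}\le\gamma^{T_0}\le\varepsilon/(2\kappa)$. Then $\sigma_{j+1}\le\kappa|w|+\gamma^{T_0}\sigma_j$, and hence
$$
\sigma_j\le\gamma^{jT_0}\sigma_0+2\kappa|w| .
$$
Use (21) with $j=0$ if $t\le T_0$, and otherwise with $T_0\le t-jT_0\le2T_0$. Its right side is then at most $K_2\gamma^t\sigma_0+\varepsilon|w|$. Taking two equal runs proves (18).

Finally, $s\mapsto s-sb(s)$ maps $[0,\infty)$ onto itself. Thus there is $\hat r$ with $(1-b(|\hat r|))\hat r=y-A\hat x$. The optimality condition for $\hat x$ shows that $(\hat x,\hat r)$ is a constant run. Letting $t\to\infty$ in the bound just proved gives $|\hat x-x^*|,|\hat r|\le(\kappa+1)|w|$. Taking this run as the second one proves (19). ∎

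**Corollary 1.** *Let $x^*\in\{-1,1\}^n$ and $w=0$, and let $f$ clip each coordinate to $[-1,1]$. Suppose that $m/n\to\delta\in(1/2,\infty)$. Use the coefficients*
$$
b_t=\frac nm\,\mathbb P\Big(0<\mathcal N(0,1)<\frac{2\sqrt m}{|r_t|}\Big).
$$
*For each $\gamma\in((2\delta)^{-1/2},1)$, with probability tending to one, (4) converges to $x^*$ at rate $\gamma$ from every starting point.*

*Proof.* The tangent cone is an orthant, so $m_0=n/2$. The displayed coefficient equals $b(|r_t|)$. ∎

**Remark 3.** Berthier, Montanari and Nguyen [4] obtained the rate $\sqrt{m_0/m}$ for projection denoisers from an independent start, for a fixed number of steps and in the limit $n\to\infty$. Proposition 4 holds for all starts and all times in a fixed dimension, and it gives exact recovery.

For projected gradient descent, the global rate in [10] is, up to lower-order terms, $\sqrt{8m_0/m}$ with a unit step. A tuned step there requires $m>4m_0$. The whole range $m>m_0$ is reached with a small step, at a rate $1-\Theta\big((\sqrt m-\sqrt{m_0})^2/(m+n)\big)$. Near the threshold, that guarantee needs order $(1-\rho)^{-2}$ steps per additional digit of accuracy, while (18) needs order $(1-\rho)^{-1}$.

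**Remark 4.** The threshold and the rate are sharp. If $w=0$ and $m\le m_0-a\sqrt n$, then with probability at least $1-4e^{-a^2/8}$ the set $\mathcal D$ contains a point $x\ne x^*$ with $Ax=y$ [11, Theorem I]. In that case $(x,0)$ is another fixed point of (4).

If $\mathcal D$ is a subspace of dimension $m_0\le m$, the iteration acts on each singular pair of $A|_{\mathcal D}$ by a $2\times2$ matrix of determinant $m_0/m$. No rate below $\sqrt{m_0/m}$ is therefore possible.

Likewise, $f=LI$ gives blocks of determinant $L^2n/m$, so the iteration is unstable when $L>\sqrt{m/n}$. Thus the threshold in (L) cannot be raised.

The last remark shows why the coefficient must respond to the iterates, and states what remains open.

**Remark 5.** Let $x^*=0$, $w=0$ and $n/m\to\rho^2$ with $\sqrt2-1<\rho<1$. Let $f$ be soft thresholding at level $n^{-1/2}$. Condition (L) holds for large $n$ with any constant between $\rho$ and $1$, so Proposition 3 applies.

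State evolution started at $x_0=0$ predicts noise level zero and the coefficients $b_t=m^{-1}\operatorname{div}f(0)=0$. With these precomputed coefficients, (4) becomes $x_{t+1}=f((I-A^\top A)x_t)$ when $r_0=-Ax_0$. We have $|f(x)-x|\le1$ and $\|A\|^2\to(1+\rho)^2>2$. The iteration therefore diverges from a sufficiently large constant multiple of the top right singular vector.

Our results do not cover the variant in which $b_t$ is the empirical divergence of $f$, unless that divergence stays within the tolerance of Definition 1. They also assume a fixed denoiser, a Gaussian matrix and proportional dimensions, and the constant $c$ is not explicit. In the noisy case, $\varepsilon$ can be made arbitrarily small by increasing $m$, but we do not prove exact convergence to $\hat x$ in a fixed dimension.
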